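# Evaluating a Learned Policy on the Data That Chose It: Post-Selection Evaluation under Bipartite Network Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

An analysis of power plant scrubber policies ends with an estimate of the hospitalizations that the learned allocation would prevent. This estimate reuses the data that selected the allocation, and when every plant affects every community there is no untouched sample on which to check it. We ask when such a benefit can nevertheless be estimated.

We assume a linear exposure model with bounded but otherwise unrestricted community-specific baselines and effects. Treatments are independent with known propensities, errors are Gaussian, and the network signal-to-noise ratio is bounded. For every interference map we prove two finite-sample bounds that hold for arbitrary learners. The first concerns an explicit estimator, for a learner that sees all outcomes and partially resampled treatments. The second shows that an estimator exists for a learner that has already used the original data.

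We then consider networks of $J$ plants with effective degree $d$ that satisfy a regularity condition and in which communities share exposure profiles in groups of even size. On these networks, resampling attains the minimax error $\sqrt{d/J}+1/\sqrt d$. The benefit of every learner run on the original data can be estimated consistently **if and only if $d\to\infty$ and $d/J\to0$**. This includes networks on which the vector of plant-level effects cannot be estimated consistently.

## 1 Introduction

Emissions from coal-fired power plants impose a large health burden on downwind populations (Henneman et al., 2023). Scrubbers remove most of the sulfur dioxide involved, but their cost forces regulators to choose among plants. Treatments are applied to plants while outcomes arise in the communities that the emissions reach, a structure called bipartite network interference (BNI) (Zigler and Papadogeorgou, 2021).

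Kim et al. (2024) developed Q- and A-Learning for this allocation problem. They estimate that their allocations would prevent between 23.37 and 55.30 ischemic heart disease hospitalizations per 10,000 person-years, depending on the budget. A regulator acts on such figures, which are obtained by inserting the learned allocation into the model that produced it. This is justified if a low-dimensional effect model is correct. Otherwise the figures are open to both misspecification and the winner's curse.

To see the difficulty, consider a country made up of many airsheds. The data from each airshed say a little about whether scrubbers help there, though not enough to settle the matter. A learner that treats the most promising airsheds may do real good, but it will also find promising airsheds when scrubbers do nothing. A bound that is uniform over all allocations cannot separate these cases. Holding out communities does not give an independent sample either, because long-range transport exposes training and test communities to the same treatments.

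We show that the realized benefit can still be estimated, whatever the learner does. The reason is interference itself. When each plant's influence is spread thinly, outcomes reveal little about the particular treatment contrasts needed for evaluation.

### 1.1 Related Work

Guarantees for learned policies under interference usually restrict the policy class or the effect model. Viviano (2025) bounds regret through the complexity of the policy class and the network degree. Kim et al. (2026) impose Donsker conditions under BNI.

A second approach separates training units from evaluation units. Examples are the network cross-fitting of Viviano (2025), the neighborhood exclusion of Yu, Zhao and Liu (2026), and the honest folds of arXiv:2612.46823. The last two estimate effects specified in advance. Yanagi (2026) studies selective randomization inference under interference. Here the estimand is the effect of a policy chosen by an unrestricted learner that sees every outcome.

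For a fixed policy, our estimator uses a recentered instrument, as in Borusyak and Hull (2023) and Harshaw et al. (2023). Borusyak, Hull and Munro (2026) study how to choose such instruments.

Outside the interference literature, selection is handled by simultaneous inference (Berk et al., 2013), by conditioning (Andrews, Kitagawa and McCloskey, 2024), or by correcting particular estimators (Jain, Braun and Imaizumi, 2026). It can also be handled by randomizing what the learner sees (Dwork et al., 2015; Tian and Taylor, 2018; Leiner et al., 2025). Our resampling step belongs to this last family. The obstacle under BNI is that the outcomes still depend on the hidden treatments, through unknown coefficients.

Three further ideas enter the proofs. Lemma 1 is a discrete counterpart of the second-order Stein identity (Stein, 1981; Bellec and Zhang, 2021). Controlling the movement of a posterior mean by a drop in Bayes risk is familiar from stochastic localization (El Alaoui and Montanari, 2022). Our second lower bound is related to the non-identification of random coefficients in equations with a common regressor (Masten, 2018).

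### 1.2 Contributions and Organization

Under the assumptions of Section 2.1, we make three contributions.

1. We give an explicit substitute for sample splitting that discards no community. Its error bound holds for every interference map and every learner (Theorem 1). With light resampling, the learner's input has nearly the law of the original data (Proposition 2).
2. We prove an error bound for evaluating an arbitrary learner after the fact, with no resampling or stability condition (Theorem 3). This result establishes the existence of an estimator and does not give an efficient algorithm.
3. We prove lower bounds for all estimators (Theorem 4). On regular networks, they determine the exact rate under resampling and the exact condition for consistent evaluation after the fact (Theorem 5).

Section 2 presents the general results. Section 3 treats regular networks and two transport models. Section 4 discusses limitations. Proofs are in Appendix A.

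## 2 Methods

### 2.1 Setup and Objective

#### Setup and notation

There are $J$ plants and $n$ communities. The known interference map $H\in[0,\infty)^{n\times J}$ has nonzero rows, each summing to at most one. We absorb the factor $1/J$ of Kim et al. (2024) into $H$. The treatments are $A\in\{0,1\}^J$ and the exposures are $HA$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. Rows and columns of $H$ are $H_{i\cdot}$ and $H_{\cdot j}$.

**Assumptions.**

- **(D1)** *Independent assignment.* The $A_j$ are independent Bernoulli$(e_j)$ variables, with known $e_j\in[e_0,1-e_0]$ and $e_0>0$.
- **(O1)** *Linear exposure response.* $Y=\alpha+\beta\circ(HA)+\varepsilon$, where the unknown $\theta=(\alpha,\beta)$ lies in
$$\Theta=\{(\alpha,\beta):|\alpha|^2\le na^2,\ \max_i|\beta_i|\le b\}.$$
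- **(O2)** *Gaussian errors.* $\varepsilon\sim N(0,\sigma^2I_n)$ is independent of $A$.
- **(O3)** *Bounded signal-to-noise ratio.* $b\|H\|\le\kappa\sigma$.

The positive numbers $a,b,\sigma$ are known. Assumption (O1) is the outcome model of Kim et al. (2024) with no covariate model for baselines or effects. In particular, baselines may depend arbitrarily on a community's position in the network. In Section 2, the constants $C$ depend only on $e_0$ and $\kappa$.

#### Objective

A policy $\pi\in[0,1]^J$ lists treatment probabilities. Relative to treating no plant, it changes the mean outcome by
$$V(\pi)=\pi^\top\tau,\qquad \tau=H^\top\beta/n .$$
Thus $\tau_j$ is the total effect of plant $j$, and $-V(\pi)$ is the benefit when smaller outcomes are preferred. Note that $|V(\pi)|\le b$.

A *learner* is any measurable map $L:\mathbb R^n\times\{0,1\}^J\to[0,1]^J$. It may use $H$, covariates, costs and a budget in any way. For a randomized learner we fix the seed. Our target is the realized effect of the learner's output, and the *post hoc risk* is
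$$\mathcal E_{\rm post}=\sup_L\ \inf_\psi\ \sup_{\theta\in\Theta}\ \mathbb E_\theta\big|\psi(Y,A)-V(L(Y,A))\big| .$$
The estimator $\psi$ may depend on the learner, but it receives no additional data.

### 2.2 Evaluation by Treatment Resampling

#### Estimation

Fix $\delta\in(0,1]$ and an *instrument* $G\in\mathbb R^{n\times J}$, meaning a matrix with $\sum_jG_{ij}H_{ij}=1$ for every $i$.

1. Independently for each plant, set $\tilde A_j=A_j$ with probability $1-\delta$. Otherwise draw $\tilde A_j$ afresh from Bernoulli$(e_j)$.
2. Compute $\tilde\pi=L(Y,\tilde A)$, which is the policy to be deployed.
3. Form
$$\tilde e_j=\mathbb P(A_j=1\mid\tilde A_j)=(1-\delta)\tilde A_j+\delta e_j,\qquad \zeta_j=\frac{A_j-\tilde e_j}{\tilde e_j(1-\tilde e_j)} .$$
4. Report
$$\widehat V=\frac1n\sum_{i=1}^n(H\tilde\pi)_i\,Y_i\,(G\zeta)_i. \tag{1}$$

Since $\mathbb E[Y_i\zeta_j\mid\tilde A]=\beta_iH_{ij}$, this estimator is unbiased if the policy ignores $Y$. A useful policy does depend on $Y$, and $Y$ depends on $\zeta$. The next theorem bounds the resulting leakage.

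#### Error bound

Define the *effective degree* $d$ and the largest standardized plant influence $\mu$ by
$$d=\frac1{\max_i|H_{i\cdot}|^2},\qquad \mu=\frac b\sigma\max_j|H_{\cdot j}|\le\kappa .$$
If every community weights $k$ plants by $1/k$, then $d=k$. For a matrix $M$ with $n$ rows, put
$$\|M\|_\star=\big(a+b+\sigma\sqrt{J/n}\big)\|M\|+\sigma\max_i|M_{i\cdot}| .$$
The error has two components:
$$\mathtt{SE}(G)=e^{\mu\sqrt{2\log(2J)}}\,\frac{\|G\|_\star}{\sqrt n},\qquad
\mathtt{Leak}(G)=\frac b\sigma\sqrt{\frac J{nd}}\Big(\|GH^\top\|_\star+\mu\|H\|\,\|G\|_\star\Big).$$
Both are convex in $G$, so the instrument can be chosen by convex optimization before any outcome is seen.

**Theorem 1 (Evaluation after resampling).** *Assume (D1) and (O1)–(O3). For every learner $L$, instrument $G$, $\delta\in(0,1]$ and $\theta\in\Theta$,*
$$\mathbb E_\theta\big|\widehat V-V(\tilde\pi)\big|\le C\Big\{\frac{\mathtt{SE}(G)}{\sqrt\delta}+\mathtt{Leak}(G)\Big\}.$$

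The bound does not involve the complexity or stability of the learner. Markov's inequality turns it into a finite-sample confidence interval.

**Remark 1 (Other error distributions).** Suppose the errors are only independent of $A$, with finite second moments. Absorb them into $\alpha$, and add independent $N(0,\sigma^2)$ noise to the outcomes before learning and evaluation. Choose $\sigma$ to satisfy (O3). The bound is affine in $a$, so conditioning on $\alpha$ gives Theorem 1 with $a^2=\mathbb E|\alpha|^2/n$.

**Remark 2 (Estimated propensities).** Take $\delta=1/2$ and make the fresh draws from Bernoulli$(1/2)$. Compute $\tilde e_j$ by Bayes' rule from any estimate $\hat e\in[e_0,1-e_0]^J$, which may use the same data. Theorem 1 then holds with the additional term $C\,\mathtt{SE}(G)(\mathbb E|\hat e-e|^2)^{1/2}$. This is proved in Appendix A.1.

#### Cost to the learner

The resampled data satisfy
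$$\mathbb E[Y\mid\tilde A]=\alpha+\delta\,\beta\circ(He)+(1-\delta)\,\beta\circ(H\tilde A).$$
All effects shrink by a common factor, so the optimal allocation under any budget is unchanged. For small $\delta$, much more is true. Let $\varrho=b\|H\|_F/\sigma$.

**Proposition 2 (Light resampling is nearly undetectable).** *Assume (D1) and (O1)–(O3). For every $\theta\in\Theta$, the laws of $(Y,\tilde A)$ and $(Y,A)$ are within total variation distance $C\delta\varrho$. Hence every learner satisfies*
$$\big|\mathbb E_\theta V(L(Y,\tilde A))-\mathbb E_\theta V(L(Y,A))\big|\le Cb\delta\varrho .$$

### 2.3 Post Hoc Evaluation

Theorem 1 requires resampling before learning. Our main result removes this requirement.

**Theorem 3 (Evaluation after the fact).** *Under (D1) and (O1)–(O3), for every interference map,*
$$\mathcal E_{\rm post}\le C\inf_{G,\ \delta\in(0,1]}\Big\{\frac{\mathtt{SE}(G)}{\sqrt\delta}+\mathtt{Leak}(G)+b\sqrt{\delta\varrho}\Big\}.$$

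Here resampling is only a device of the proof. Under any prior, Theorem 1 shows that restoring the original treatments nearly reveals the effect of a policy learned from resampled data. Proposition 2 shows that restoring them barely moves the posterior mean of $\tau$. The resampled data must therefore have nearly determined that effect already. The same then holds for the original data, whose law is almost identical.

Theorem 3 covers Q-Learning or A-Learning followed by the knapsack step, and any data-driven choice among fitted models. It also covers the factual allocation $L(Y,A)=A$, so the learned and factual policies can be compared.

### 2.4 Lower Bounds

Let $\mathcal E_\delta$ be the risk for learners run on resampled treatments, when the estimator sees everything:
$$\mathcal E_\delta=\sup_L\ \inf_\psi\ \sup_{\theta\in\Theta}\ \mathbb E_\theta\big|\psi(Y,A,\tilde A)-V(L(Y,\tilde A))\big| .$$
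We say that $H$ has *site map* $K\in\mathbb R^{m\times J}$ if the communities form $m$ sites of a common even size $r$, and every community at site $t$ has row $K_{t\cdot}$. Demographic strata within a ZIP code are an example.

**Theorem 4 (Lower bounds).** *Assume (D1), (O1) and (O2). Let $\mathcal E$ be $\mathcal E_{\rm post}$ or any $\mathcal E_\delta$.*

*(i) For every $H$, with $\bar h$ its average row sum,*
$$\mathcal E\ge\tfrac12\,\bar h\,\min\{a,\ b,\ \sigma/\|H\|_F\}.$$
*This bound holds already for the fixed policy that treats every plant.*

*(ii) If $H$ has site map $K$, then for a universal constant $c>0$,*
$$\mathcal E\ge c\,\frac{ab}{a+b+\sigma/\sqrt r}\cdot\frac1m\sum_{j=1}^J|K_{\cdot j}| .$$

Part (ii) is a failure of identification. We construct two priors with exactly the same distribution of the data, under which the same learned policy has different effects. Multiplying the learners in the proof by $\lambda\in(0,1]$ makes them feasible under a budget equal to a fraction $\lambda$ of the total cost, and multiplies both bounds by $\lambda$.

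## 3 Regular Transport Networks

We call a network *regular*, with constants $c_0,C_0>0$, if it has a $J\times J$ site map $K$ with the following properties.

- **(N1)** *Balance.* Row sums of $K$ lie in $[c_0,1]$, column sums are at most $C_0$, and $\max_j|K_{\cdot j}|^2\le C_0/d$.
- **(N2)** *Distinguishable plumes.* Some matrix $G_0$ satisfies $(G_0K^\top)_{tt}=1$ for all $t$, $\|G_0\|\le C_0\sqrt d$, and $\|G_0K^\top\|\le C_0$.

The root mean square singular value of $K$ is at most $d^{-1/2}$. Condition (N2) holds, with $G_0=(K^\top)^{-1}$, if the smallest singular value is also of that order.

We write $\sigma^2=r\sigma_0^2$, so that $\sigma_0^2$ is the error variance of a site average. The site size $r=n/J$ may grow. In this section, constants depend only on $a,b,\sigma_0,e_0,c_0,C_0$.

**Theorem 5 (Sharp conditions for evaluation).** *Assume (D1), (O1) and (O2) on a regular network.*

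*(i) With $\delta=1/2$, the estimator (1) attains the minimax rate*
$$\mathcal E_{1/2}\asymp\sqrt{d/J}+1/\sqrt d .$$

*(ii) For learners run on the original data,*
$$\sqrt{d/J}+1/\sqrt d\ \lesssim\ \mathcal E_{\rm post}\ \lesssim\ (d/J)^{1/8}+1/\sqrt d .$$
*In particular, $\mathcal E_{\rm post}\to0$ if and only if $d\to\infty$ and $d/J\to0$.*

*(iii) With $\delta=\min\{1,(d/J)^{2/3}\}$, the estimator (1) has error $\lesssim(d/J)^{1/6}+1/\sqrt d$. The expected effect of every learner changes by $\lesssim(d/J)^{1/6}$.*

The condition $d/J\to0$ is needed even to evaluate a fixed policy. Selection adds only the requirement that $d\to\infty$. When $d\ge\sqrt J$, part (i) evaluates any learned policy at the optimal rate for a fixed one.

At the other extreme, $K=I$ describes sites with no interference between them. There, some learners cannot be evaluated consistently at any sample size.

### 3.1 Airsheds with Long-Range Transport

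Partition the sites into airsheds of size $N$. Let $P_1$ average within airsheds and $P_0$ average over all sites, and set
$$K=\tfrac13\big(N^{-1/2}I+P_1+P_0\big).$$
The three terms represent local, regional and national transport. Every community is exposed to every plant.

**Proposition 6.** *This network is regular, with $N\le d\le9N$. Under (D1), (O1) and (O2), every estimator $\hat\tau$ satisfies*
$$\sup_{\theta\in\Theta}\mathbb E_\theta\sup_{\pi\in[0,1]^J}|\pi^\top(\hat\tau-\tau)|\ge\tfrac1{12}\min\{a,b,\sigma_0\}.$$

When $N\to\infty$ and $N/J\to0$, uniform evaluation therefore remains impossible, while $\mathcal E_{\rm post}\to0$. Theorem 5 thus cannot be obtained from uniform convergence.

### 3.2 Power-Law Plumes

Place the sites and plants at the points $z_1,\dots,z_J$ of a $\sqrt J\times\sqrt J$ integer grid. For fixed $1<\gamma<2$, let $K_{tj}$ be proportional to $(1+|z_t-z_j|^2)^{-\gamma/2}$, with largest row sum one.

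Appendix A.6 shows that this network is regular with $d\asymp J^{2-\gamma}$. Hence $\mathcal E_{\rm post}\to0$ and
$$\mathcal E_{1/2}\asymp J^{-(\gamma-1)/2}+J^{-(2-\gamma)/2}.$$
For $\gamma\le3/2$, selection does not affect the rate.

## 4 Discussion

On the networks of Section 3, a learned policy can be evaluated consistently under just one more condition than a fixed policy: the effective degree must grow. An analyst who plans ahead can use the explicit estimator (1). For an analysis that has already been run, Theorem 3 shows that the necessary information remains in the data.

Several questions remain open. The post hoc estimator comes from a minimax theorem, and we have no efficient way to compute it. We determine when its risk vanishes on regular networks, but the two rates in Theorem 5(ii) do not match. The upper bounds hold for every interference map, whereas the lower bound for leakage uses communities with identical rows.

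Theorem 3 also uses Gaussian errors and known propensities, which Remarks 1 and 2 relax only for the resampling estimator. Throughout, treatments are independent, the response is linear in exposure, and $H$ is correct. The constants have not been optimized, and we report no reanalysis of the Medicare data.

## Appendix A: Proofs

We use three standard facts about a standard Gaussian vector $z$ (Boucheron, Lugosi and Massart, 2013).

- *Poincaré inequality:* $\operatorname{Var}f(z)\le\mathbb E|\nabla f(z)|^2$.
- *Logarithmic Sobolev inequality:* a law $P$ with density $p$ relative to $N(0,I)$ satisfies $\mathrm{KL}(P\|N(0,I))\le\frac12\mathbb E_P|\nabla\log p|^2$.
- *Concentration:* an $\ell$-Lipschitz function $f$ satisfies $\mathbb Ee^{\lambda(f-\mathbb Ef)}\le e^{\lambda^2\ell^2/2}$.

We also use Schur's inequality $\|M\circ M'\|\le\|M\|\max_kM'_{kk}$ for positive semidefinite matrices.

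Write
$$B=\operatorname{diag}(\beta)H/\sigma,\qquad Q=B^\top B,\qquad x=\alpha+\sigma BA,\qquad z=(Y-x)/\sigma,$$
and let $B_k$ be the $k$th column of $B$. Then $\|B\|\le b\|H\|/\sigma\le\kappa$, $|B_k|\le\mu$, and $|x|\le(a+b)\sqrt n$.

### A.1 Proof of Theorem 1

Let $s_k=2A_k-1$, and let $A^{(k)}$ be $A$ with coordinate $k$ flipped. The likelihood ratio of $A^{(k)}$ to $A$ at the observed $Y$ is
$$\Lambda_k=\exp\big(-s_kB_k^\top z-Q_{kk}/2\big).$$
Define
$$\omega_k=s_k(1-\Lambda_k),\qquad \eta=\zeta-\omega,\qquad u=G^\top\big((H\tilde\pi)\circ Y\big)/n,$$
$$f_j=\sum_iH_{ij}Y_i(G\omega)_i .$$
Since $\widehat V=u^\top\zeta$,
$$\widehat V-V(\tilde\pi)=u^\top\eta+\sum_j\tilde\pi_j\,(f_j/n-\tau_j). \tag{A.1}$$
As $0\le\tilde\pi_j\le1$, the next two lemmas prove the theorem.

**Lemma 1.** $\mathbb E(u^\top\eta)^2\le C\,\mathtt{SE}(G)^2/\delta$.

*Proof.* Condition on $\tilde A$. Then $u$ is a function of $Y$ alone, and the $A_k$ are independent Bernoulli$(\tilde e_k)$ variables with $\tilde e_k(1-\tilde e_k)\ge e_0^2\delta$. Let $p_k$ be the conditional probability of the realized value of $A_k$, and put $o_k=(1-p_k)/p_k$. Then $\zeta_k=s_k/p_k$ and $\eta_k=s_k(o_k+\Lambda_k)$.

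For a function $\varphi(Y,A)$, substituting $A^{(k)}$ for $A$ in the sum over treatment vectors gives
$$\mathbb E[s_k\Lambda_k\varphi(Y,A^{(k)})]=-\mathbb E[s_ko_k\varphi(Y,A)].$$
Hence
$$\mathbb E[\eta_k\varphi(Y,A)]=\mathbb E\big[s_k\Lambda_k\{\varphi(Y,A)-\varphi(Y,A^{(k)})\}\big]. \tag{A.2}$$

Hold $Y$ fixed and flip $A_k$. This replaces $z$ by $z+s_kB_k$. For $l\ne k$, it multiplies $\Lambda_l$ by $e^{-s_ks_lQ_{kl}}$ and leaves $s_l,o_l$ unchanged. It replaces $\eta_k$ by $-s_k(o_k^{-1}+\Lambda_k^{-1})$.

Apply (A.2) to $\varphi=u_ku_l\eta_l$ and sum over $k,l$. All terms are integrable because $u$ grows at most linearly in $Y$. We obtain $\mathbb E(u^\top\eta)^2=\mathbb E[u^\top Wu]$, where
$$W_{kl}=s_ks_l\Lambda_k\Lambda_l\big(1-e^{-s_ks_lQ_{kl}}\big)+\mathbf 1\{k=l\}\Big(1+\Lambda_k^2e^{-Q_{kk}}+\Lambda_k(o_k+o_k^{-1})\Big).$$

The matrix $(s_ks_lQ_{kl})$ is positive semidefinite with norm at most $\kappa^2$. Expanding the exponential and applying Schur's inequality shows that $(1-e^{-s_ks_lQ_{kl}})_{kl}$ has norm at most $e^{\kappa^2}$. Also $o_k+o_k^{-1}\le1/(e_0^2\delta)$. With $\Lambda_*=\max\{1,\max_k\Lambda_k\}$, we therefore have $\|W\|\le C\Lambda_*^2/\delta$.

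The function $\max_k|B_k^\top z|$ is $\mu$-Lipschitz, with mean at most $\mu\sqrt{2\log(2J)}$. Concentration gives
$$(\mathbb E\Lambda_*^4)^{1/4}\le Ce^{\mu\sqrt{2\log(2J)}} .$$

Finally, convexity in $\pi$ gives
$$|u|\le U:=\max_{\pi\in\{0,1\}^J}|G^\top((H\pi)\circ Y)|/n .$$
The entries of $H\pi$ lie in $[0,1]$, so $|G^\top((H\pi)\circ x)|\le\|G\|(a+b)\sqrt n$. For fixed $\pi$, the function $|G^\top((H\pi)\circ z)|$ is $\|G\|$-Lipschitz, with mean at most $\sqrt n\max_i|G_{i\cdot}|$. Concentration and a union bound over the $2^J$ policies yield
$$(\mathbb EU^4)^{1/4}\le C\|G\|_\star/\sqrt n. \tag{A.3}$$
The lemma follows from $\mathbb E[u^\top Wu]\le(C/\delta)\mathbb E[U^2\Lambda_*^2]$ and Cauchy–Schwarz. ∎

**Lemma 2.** $\sum_j\mathbb E|f_j/n-\tau_j|\le C\,\mathtt{Leak}(G)$.

*Proof.* Condition on $A$, and take gradients with respect to $z$. We have $\mathbb E\omega_k=0$ and $\nabla\omega_k=\Lambda_kB_k$. Gaussian integration by parts gives $\mathbb E[z\omega_k]=B_k$. Therefore
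$$\mathbb Ef_j=\sum_iH_{ij}\,\sigma\sum_kG_{ik}B_{ik}=\sum_iH_{ij}\beta_i=n\tau_j .$$
With $v=G^\top(H_{\cdot j}\circ Y)$,
$$\nabla f_j=\sigma H_{\cdot j}\circ(G\omega)+Bv+B\big((\Lambda-\mathbf 1)\circ v\big). \tag{A.4}$$

For a matrix $M$ with $n$ rows, define
$$D_j(M)^2=\|M\|^2|H_{\cdot j}\circ x|^2+\sigma^2\max_i|M_{i\cdot}|^2\,|H_{\cdot j}|^2 .$$
Then $\mathbb E|M^\top(H_{\cdot j}\circ Y)|^2\le D_j(M)^2$. Since $\sum_jH_{ij}^2\le1/d$, Cauchy–Schwarz gives
$$\sum_jD_j(M)\le\sqrt{Jn/d}\ \|M\|_\star. \tag{A.5}$$

We bound the $L^2$ norms of the three terms in (A.4).

*Second term.* We have $Bv=\operatorname{diag}(\beta)(GH^\top)^\top(H_{\cdot j}\circ Y)/\sigma$, whose norm is at most $(b/\sigma)D_j(GH^\top)$.

*Third term.* Since $|B_k|\le\mu\le\kappa$, we have $\mathbb E(\Lambda_k-1)^4\le C\mu^4$. Each $v_k$ is Gaussian, so $\mathbb Ev_k^4\le3(\mathbb Ev_k^2)^2$. Thus $\mathbb E[(\Lambda_k-1)^2v_k^2]\le C\mu^2\mathbb Ev_k^2$, and the term has norm at most $C\mu\|B\|D_j(G)$.

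*First term.* For $g=G_{i\cdot}^\top$, the Poincaré inequality gives
$$\big(\mathbb E(g^\top\omega)^2\big)^{1/2}\le\big(\mathbb E|B(\Lambda\circ g)|^2\big)^{1/2}\le\frac b\sigma|(GH^\top)_{i\cdot}|+C\mu\|B\|\,|G_{i\cdot}| .$$
Multiply by $\sigma H_{ij}$ and sum the squares over $i$. The first term then has norm at most $(b/\sigma)D_j(GH^\top)+C\mu\|B\|D_j(G)$.

Applying the Poincaré inequality to $f_j$, we conclude that
$$\mathbb E|f_j-n\tau_j|\le C\frac b\sigma\big\{D_j(GH^\top)+\mu\|H\|D_j(G)\big\}.$$
Sum over $j$, use (A.5), and divide by $n$. ∎

*Proof of Remark 2.* The argument above uses only that, given $\tilde A$, the treatments are independent with variances at least $\delta/C$, and that $Y$ given $A$ follows (O1)–(O2). Both hold under the modified resampling. Each $\zeta_j$ is a $C$-Lipschitz function of $e_j$ on $[e_0,1-e_0]$. Replacing $e$ by $\hat e$ therefore changes (1) by at most $CU|\hat e-e|$. Now use (A.3) and Cauchy–Schwarz. ∎

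### A.2 Proof of Proposition 2

The vectors $A$ and $\tilde A$ have the same law. Condition on $\tilde A$ and put $D=A-\tilde A$. Its coordinates are independent and two-valued, with
$$q_k:=\mathbb P(D_k\ne0)\le\delta,\qquad \mathbb ED=\delta(e-\tilde A).$$
We must compare
$$Z=(Y-\alpha)/\sigma-B\tilde A=BD+z$$
with $N(0,I)$, which is the law $Z$ would have if $\tilde A$ were the true treatment vector.

The gradient of the log density of $Z$ relative to $N(0,I)$ is $B\,\mathbb E[D\mid Z]$. The logarithmic Sobolev inequality gives
$$2\,\mathrm{KL}\le\delta^2|B(e-\tilde A)|^2+\kappa^2\sum_k\operatorname{Var}\big(\mathbb E[D_k\mid Z]\big). \tag{A.6}$$

By Jensen's inequality, revealing $D_{-k}$ can only increase the $k$th variance. Given $D_{-k}$, the problem is to distinguish two Gaussian shifts at distance $|B_k|$. Let $\ell$ be their likelihood ratio, and let $\mathbb E_0$ be expectation under $D_k=0$. The posterior probability that $D_k\neq0$ is $q_k\ell/(1-q_k+q_k\ell)$. Its variance is
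$$q_k^2(1-q_k)^2\,\mathbb E_0\frac{(\ell-1)^2}{1-q_k+q_k\ell}\le\delta^2\big(e^{|B_k|^2}-1\big)\le C\delta^2|B_k|^2 .$$

Averaged over $\tilde A$, the first term of (A.6) is at most $\delta^2\|B\|_F^2/4$. The divergence between the joint laws is therefore at most $C\delta^2\|B\|_F^2\le C\delta^2\varrho^2$. Pinsker's inequality gives the total variation bound. The last claim follows because $|V|\le b$. ∎

### A.3 Proof of Theorem 3

Fix $L$, $G$ and $\delta$. Let $\epsilon$ be the bound of Theorem 1. Let $\Delta$ be the smaller of one and the total variation bound of Proposition 2. Write $O=(Y,A)$ and $\tilde O=(Y,\tilde A)$.

**Reduction to priors.** Estimators with values in $[-b,b]$ form a convex, weak-$*$ compact subset of $L^\infty(\mathbb R^n\times\{0,1\}^J)$. For each $\theta$, the risk is a supremum of weak-$*$ continuous affine functions of the estimator, so it is convex and lower semicontinuous.

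For any family of convex lower semicontinuous functions on a compact convex set, Fan's (1953) theorem equates the minimum of their supremum with the supremum, over finite mixtures, of the minimum of the mixture. It therefore suffices to find, for each finitely supported prior on $\Theta$, an estimator with Bayes risk at most $2\epsilon+4b\sqrt\Delta$.

Fix such a prior. The joint laws of $(\theta,O)$ and $(\theta,\tilde O)$ are within total variation $\Delta$. Moreover, $\theta\to O\to\tilde O$ is a Markov chain.

**Movement of the posterior mean.** Let $w_j=n^{-1}\sum_iH_{ij}$, omitting plants with $w_j=0$, and set $|v|_w^2=\sum_jv_j^2/w_j$. Since $\sum_jw_j\le1$ and $|\tau_j|\le bw_j$,
$$|\tau|_w\le b,\qquad |\pi^\top v|\le|v|_w\quad\text{for }\pi\in[0,1]^J .$$
Define the functions
$$F(o)=\mathbb E[\tau\mid O=o],\qquad \tilde F(o)=\mathbb E[\tau\mid\tilde O=o].$$
Both are defined everywhere because the densities are positive.

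The Markov property gives $\mathbb E[\tau\mid O,\tilde O]=F(O)$. By orthogonality, and then by the optimality of $\tilde F$ as a function of $\tilde O$,
$$\begin{aligned}
\mathbb E|F(O)-\tilde F(\tilde O)|_w^2
&=\mathbb E|\tau-\tilde F(\tilde O)|_w^2-\mathbb E|\tau-F(O)|_w^2\\
&\le\mathbb E|\tau-F(\tilde O)|_w^2-\mathbb E|\tau-F(O)|_w^2\ \le\ 4b^2\Delta .
\end{aligned}\tag{A.7}$$
The last step compares the expectations of one function, with values in $[0,4b^2]$, under the two joint laws.

**Transfer to the original data.** Let $\tilde\pi=L(\tilde O)$. Both $\tilde\pi$ and $\widehat V$ are functions of $(O,\tilde O)$. Theorem 1 and conditional Jensen give $\mathbb E|\widehat V-\tilde\pi^\top F(O)|\le\epsilon$, and hence
$$\mathbb E|\tilde\pi^\top\tau-\tilde\pi^\top F(O)|\le2\epsilon .$$
Set $\psi(o)=L(o)^\top\tilde F(o)\in[-b,b]$. By (A.7),
$$\mathbb E|L(\tilde O)^\top\tau-\psi(\tilde O)|\le2\epsilon+2b\sqrt\Delta .$$
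This loss is a function of $(\theta,\tilde O)$ with values in $[0,2b]$. Replacing $\tilde O$ by $O$ adds at most $2b\Delta\le2b\sqrt\Delta$. Thus $\psi(O)$ has the required Bayes risk. ∎

### A.4 Proof of Theorem 4

**(i)** Let $b'=\min\{a,b,\sigma/\|H\|_F\}$. Consider the two parameters $\beta=\pm b'\mathbf 1$, $\alpha=\mp b'He$, both in $\Theta$. They give $Y=\pm b'H(A-e)+\varepsilon$. The divergence between the laws of $(Y,A,\tilde A)$ is
$$\frac{2b'^2}{\sigma^2}\,\mathbb E|H(A-e)|^2\le\frac{b'^2\|H\|_F^2}{2\sigma^2}\le\frac12 .$$
Their total variation distance is thus at most $1/2$, while $V(\mathbf 1)=\pm b'\bar h$. The two risks sum to at least $2b'\bar h(1-1/2)$, which proves (i).

**(ii)** Split each site into two equal halves. For a pair $(p,q)$, let $\langle p,q\rangle$ denote the vector equal to $(p+q)/\sqrt2$ on the first half and $(p-q)/\sqrt2$ on the second. Define two priors, labeled $\pm$, by drawing independent uniform angles $\phi_t$ and setting, at site $t$,
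$$\alpha=a\langle\cos\phi_t,\ \sin\phi_t\rangle,\qquad \beta=\pm b\langle-\sin\phi_t,\ \cos\phi_t\rangle .$$
Both priors are supported on $\Theta$.

Let $R_t=(a^2+b^2(KA)_t^2)^{1/2}$ and $\vartheta_t=\arctan(b(KA)_t/a)$. The mean outcome at site $t$ is
$$R_t\langle\cos(\phi_t\pm\vartheta_t),\ \sin(\phi_t\pm\vartheta_t)\rangle .$$

Couple the priors as follows. Draw independent uniform angles $\chi_t$, independently of $(A,\tilde A,\varepsilon)$, and set $\phi_t^\pm=\chi_t\mp\vartheta_t$ modulo $2\pi$. For each sign, the angles $\phi^\pm_t$ are independent and uniform given $(A,\tilde A,\varepsilon)$, so each prior is independent of these variables, as required. The two models now produce identical data.

The average of $\beta$ at site $t$ is $\mp(b/\sqrt2)\sin\phi_t^\pm$. Every policy therefore satisfies
$$V_-(\pi)-V_+(\pi)=\frac{\sqrt2\,b}m\sum_t(K\pi)_t\sin\chi_t\cos\vartheta_t. \tag{A.8}$$

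Half the difference between the two half-site averages of $Y$ equals $(R_t/\sqrt2)\sin\chi_t$ plus $N(0,\sigma^2/r)$ noise. Let $S_t$ be its sign. Consider the learner
$$\pi_j=\mathbf 1\Big\{\sum_tK_{tj}S_t>0\Big\},$$
which uses $Y$ only.

Given $A$, the pairs $(\chi_t,S_t)$ are independent and the $S_t$ are fair signs. By symmetry, $\mathbb E[\sin\chi_t\mid A,S]=\gamma_tS_t$. With $\Phi$ the standard normal distribution function,
$$\gamma_t=\mathbb E_{\chi}\Big[|\sin\chi|\Big\{2\Phi\Big(\frac{R_t\sqrt r\,|\sin\chi|}{\sqrt2\,\sigma}\Big)-1\Big\}\Big]\ge c\min\{1,R_t\sqrt r/\sigma\}.$$
Since $\cos\vartheta_t=a/R_t$ and $R_t\le a+b$,
$$\gamma_t\cos\vartheta_t\ge\frac{ca}{a+b+\sigma/\sqrt r}.$$

Each $\pi_j$ is nondecreasing in each $S_t$, so $\mathbb E[\pi_jS_t\mid A]\ge0$. Khintchine's inequality gives
$$\sum_tK_{tj}\,\mathbb E[\pi_jS_t\mid A]=\tfrac12\mathbb E\Big|\sum_tK_{tj}S_t\Big|\ge c|K_{\cdot j}| .$$
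Substituting into (A.8) bounds $\mathbb E[V_-(\pi)-V_+(\pi)]$ below by a constant multiple of the claimed quantity. Any estimator takes the same value in the two coupled models, so its two Bayes risks sum to at least this expectation. ∎

### A.5 Proof of Theorem 5

Condition (N1) gives $1\le d\le J/c_0^2$ and $\|K\|^2\le C_0$. Since $\|H\|=\sqrt r\|K\|$, (O3) holds with $\kappa=b\sqrt{C_0}/\sigma_0$. Also
$$\mu\lesssim d^{-1/2},\qquad \varrho\lesssim\sqrt{J/d},\qquad \sigma\sqrt{J/n}=\sigma_0 .$$

Let $G$ repeat each row of $G_0$ exactly $r$ times. By (N2), $G$ is an instrument with $\|G\|_\star\lesssim\sqrt{rd}$ and $\|GH^\top\|_\star\lesssim r$. Consequently,
$$\mathtt{SE}(G)\lesssim\Xi\sqrt{d/J},\qquad \mathtt{Leak}(G)\lesssim d^{-1/2},\qquad \Xi=e^{C\sqrt{\log(2J)/d}} .$$

For each fixed $p>0$,
$$\Xi\,(d/J)^p\lesssim(d/J)^p+d^{-1/2}. \tag{A.9}$$
Indeed, $\Xi$ is bounded if $d\ge\log(2J)$. Otherwise the left side is at most $e^{C\sqrt{\log(2J)}}(\log(2J)/J)^p\lesssim(\log(2J))^{-1/2}\le d^{-1/2}$.

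Theorem 1 with $\delta=1/2$ and (A.9) give the upper bound in (i). Theorem 3 with $\delta=\min\{1,(d/J)^{3/4}\}$ gives the upper bound in (ii). Theorem 1 and Proposition 2, with the stated $\delta$, give (iii).

For the lower bounds, $\sigma/\|H\|_F\ge\sigma_0\sqrt{d/J}$ and $\bar h\ge c_0$. Theorem 4(i) thus gives the term $\sqrt{d/J}$.

Next, (N2) implies $1\le\|G_0\|\,|K_{t\cdot}|$ for each $t$, so $\|K\|_F^2\gtrsim J/d$. By (N1),
$$\frac1J\sum_j|K_{\cdot j}|\ge\frac{\|K\|_F^2}{J\max_j|K_{\cdot j}|}\gtrsim d^{-1/2}.$$
Theorem 4(ii) gives the remaining term. ∎

### A.6 Proofs for the Transport Models

**Proposition 6.** The matrix $K$ is symmetric, with row sums in $[2/3,1]$ and eigenvalues at least $N^{-1/2}/3$. Its row norms lie between $N^{-1/2}/3$ and $N^{-1/2}$. Hence $N\le d\le9N$, and $G_0=K^{-1}$ verifies regularity.

Let $b'=\min\{a,b,\sigma_0\}$. Give each airshed an independent fair sign. Set $\beta_i$ equal to $b'$ times the sign of its airshed, and put $\alpha=-\beta\circ(He)$.

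Flipping one sign changes only the $rN$ outcomes of that airshed. As in A.4(i), the resulting divergence is at most $b'^2rN/(2d\sigma^2)\le1/2$. The flip changes $\tau_j$ by at least $2b'/(3J)$ for every plant $j$ in that airshed.

Conditioning on the other signs, the two-point bound gives $\mathbb E|\hat\tau_j-\tau_j|\ge b'/(6J)$. Sum over $j$ and use $\sup_{\pi\in[0,1]^J}|\pi^\top v|\ge\frac12\sum_j|v_j|$. ∎

**Power-law plumes.** Before normalization, all row sums are of order $J^{1-\gamma/2}$ because $\gamma<2$. All squared row norms are of order one because $\gamma>1$. By symmetry, (N1) holds and $d\asymp J^{2-\gamma}$.

For (N2), use
$$(1+\rho^2)^{-\gamma/2}=\frac1{\Gamma(\gamma/2)}\int_0^\infty y^{\gamma/2-1}e^{-y}e^{-y\rho^2}\,dy .$$
Each matrix $(e^{-y|z_t-z_j|^2})_{tj}$ is positive semidefinite. For $y\ge3$, its off-diagonal row sums are at most $(\sum_{k\in\mathbb Z}e^{-3k^2})^2-1<1/2$, so its eigenvalues are at least $1/2$.

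The unnormalized kernel matrix therefore has eigenvalues bounded below by a positive constant depending only on $\gamma$. Thus $\|K^{-1}\|\lesssim J^{1-\gamma/2}\asymp\sqrt d$, and $G_0=K^{-1}$ verifies (N2). ∎
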